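# Hidden Convexity of Invariant-Ellipsoid Control with One Matched Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines which control and disturbance channels make invariant-ellipsoid state-feedback design convex. The design depends on a gain and a scalar parameter, and it can have non-global local minima. For discrete-time plants, we prove that the achievable state–input enclosures form a convex set for every controllable choice of dynamics if and only if control and disturbance enter along one common direction. The same condition is necessary and sufficient to exclude non-global local minima of the trace criterion over all controllable and observable choices of dynamics and state penalty. Under this condition, one Riccati solution and its invariant ellipsoid give a lower bound over the entire parameter domain, and the bound is exact at a stationary point. In continuous time, the trace criterion is always quasiconvex exactly when the disturbance channel is proportional to the weighted control channel, with any number of inputs. Two examples illustrate the certificate and the failure of local search without matching.

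## I. Introduction

An invariant ellipsoid confines the response of a linear system to disturbances of bounded amplitude. Once a scalar parameter $\alpha$ is fixed, the ellipsoid and a feedback gain can be designed by linear matrix inequalities [1]–[3]. For the trace criterion, a Riccati equation suffices [4], [5]. The criterion is also convex in $\alpha$ when the gain is fixed [3]. These two partial convexity properties do not settle the joint problem.

Peregudin and Furtat [4, Remark 3] refuted a conjecture that the optimised criterion is convex in $\alpha$. They found numerically two local minima for a third-order continuous-time plant. Local methods, such as gradient descent [6] and alternating updates [7], therefore lack a general global guarantee. Dinh, Dogadin, and Peregudin [8] obtain such a guarantee from exact data by searching all parameter intervals. In their position–velocity example, however, local search finds the same optimum with about one seventh of the evaluations.

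We ask whether this agreement has a structural cause. The disturbance in that example enters through the only actuator. Does this make local search global? More generally, when is the set of all achievable enclosures convex? At a fixed parameter, such convexity explains why weighted costs recover every LQR trade-off [9]. Here the union over the parameter must be convex.

Our main result is an exact criterion. For given control and disturbance matrices $B$ and $E$, the achievable set is convex for all controllable dynamics precisely when $\operatorname{rank}[B\ E]=1$. In that case every convex, monotone measure of the enclosure has an optimal value that is convex in $\alpha/(1-\alpha)$. For the trace criterion, a stationary point is certified without evaluating any other parameter. For every other pair of nonzero channels, we construct a plant with a non-global local minimum.

The proof uses two classical objects: the gap between extremal Riccati solutions [10] and the eigenvalues of the product of the control and filter solutions [11]. The new step turns the monotonicity of these eigenvalues into a global polynomial lower bound.

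## II. Problem and Riccati Equations

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Du_k,$$

with $x_k\in\mathbb R^n$, $u_k=Kx_k\in\mathbb R^m$, and $\|w_k\|_2\le1$. Put $F_K=A+BK$, $Q=C^\top C$, and $R=D^\top D$. The spectral radius is denoted by $\rho$ and the pseudoinverse by $\dagger$.

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, $C^\top D=0$, $R\succ0$, and $E\ne0$.

These are the plant assumptions of [8]. The exact data used there determine all five matrices, so every condition and bound below can be computed from the same batch.

### A. Which enclosures are achievable?

For $P\succeq0$, let $\mathcal E(P)=\{P^{1/2}v:\|v\|_2\le1\}$. A pair $(\alpha,K)$ is *admissible* if $\rho(F_K)^2<\alpha<1$. The solution of

$$P=\alpha^{-1}F_KPF_K^\top+(1-\alpha)^{-1}EE^\top\tag{1}$$

then defines an invariant ellipsoid $\mathcal E(P)$ [8]. On this ellipsoid, the pairs $(x,Kx)$ fill $\mathcal E(\Sigma(\alpha,K))$, where

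$$\Sigma(\alpha,K)=\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^{\top}.$$

Inclusion of ellipsoids corresponds to matrix order. The *achievable enclosures* are therefore

$$\mathcal M_\alpha=\{M:M\succeq\Sigma(\alpha,K)\text{ for some }K\text{ with }\rho(F_K)^2<\alpha\},\qquad \mathcal M=\bigcup_{0<\alpha<1}\mathcal M_\alpha .$$

The trace criterion is one linear functional on this set:

$$J(\alpha,K)=\operatorname{tr}[\operatorname{diag}(Q,R)\,\Sigma(\alpha,K)],\qquad f(\alpha)=\min_KJ(\alpha,K),\qquad J_\star=\inf_{0<\alpha<1}f(\alpha).$$

Convexity will appear in the variable $\theta=\alpha/(1-\alpha)\in(0,\infty)$. We write $g(\theta)=f(\theta/(1+\theta))$.

### B. Standard facts at a fixed parameter

Let $G=BR^{-1}B^\top$. We use the following facts about the LQR problem for $(A,B)/\sqrt\alpha$ [12]. For every $\alpha>0$, including $\alpha\ge1$, the equation

$$S=Q+A^\top S(\alpha I+GS)^{-1}A\tag{2}$$

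has a unique symmetric solution $S(\alpha)$ that is *stabilising*, meaning that

$$F=\alpha(\alpha I+GS)^{-1}A\quad\text{satisfies}\quad\rho(F)^2<\alpha.$$

This solution is positive definite, and $F=A+BK_\alpha$ for $K_\alpha=-(\alpha R+B^\top SB)^{-1}B^\top SA$.

The form $x_0^\top S(\alpha)x_0$ is the least undisturbed cost $\sum_k\alpha^{-k}\|z_k\|^2$, so $S$ is non-increasing in $\alpha$. The linearisation of (2) at a stabilising solution is the invertible map $X\mapsto X-\alpha^{-1}F^\top XF$. By the implicit function theorem, a stabilising solution persists under small changes of $(\alpha,A,Q)$ and depends analytically on them.

For $0<\alpha<1$, the gain $K_\alpha$ minimises $J(\alpha,\cdot)$, and [5], [8] give

$$f(\alpha)=\frac{V(\alpha)}{1-\alpha},\qquad V(\alpha)=\operatorname{tr}(E^\top S(\alpha)E).\tag{3}$$

Since $V(1)>0$, the objective tends to infinity as $\alpha\uparrow1$.

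Replacing $(A,G,Q)$ by $(A^\top,Q,G)$ preserves controllability and observability. It gives a non-increasing solution $T(\alpha)\succ0$ of the dual equation

$$T=G+A(\alpha T^{-1}+Q)^{-1}A^\top.\tag{4}$$

## III. A Global Bound from One Evaluation

The interval bounds of [8] use monotonicity of $S$ to bound the value. Monotonicity of both $S$ and $T$ lets us bound a derivative.

### A. Bounding a determinant

Define $\Delta(\alpha)=\det(I+GS(\alpha)/\alpha)$. Let $\nu_1(\alpha)\ge\dots\ge\nu_n(\alpha)>0$ be the eigenvalues of $T(\alpha)S(\alpha)$.

**Lemma 1 (Derivative identities).** Under Assumption 1, put $Y=S/\alpha$, $\widehat G=(I+GY)^{-1}G$, and $\Gamma=(Y+T^{-1})^{-1}$. Then

$$\Gamma=\widehat G+\alpha^{-1}F\Gamma F^\top,\tag{5}$$

$$-\alpha\,\frac{d}{d\alpha}\log\Delta=\operatorname{tr}(\Gamma Y)=\sum_{i=1}^n\frac{\nu_i(\alpha)}{\alpha+\nu_i(\alpha)}.\tag{6}$$

If $\alpha<1$ and $P$ solves (1) for $K_\alpha$, then

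$$\alpha f'(\alpha)=\frac{f(\alpha)}{1-\alpha}-\operatorname{tr}(PS).\tag{7}$$

*Proof:* With $H=Y^{-1}+G$, we have

$$S=Q+A^\top H^{-1}A,\qquad F=Y^{-1}H^{-1}A,\qquad \widehat G=Y^{-1}-Y^{-1}H^{-1}Y^{-1}.$$

Equation (4) gives $Y^{-1}+T=H+A(\alpha T^{-1}+Q)^{-1}A^\top$. By the matrix inversion lemma,

$$(Y^{-1}+T)^{-1}=H^{-1}-H^{-1}A(\alpha T^{-1}+S)^{-1}A^\top H^{-1},$$

and $(\alpha T^{-1}+S)^{-1}=\Gamma/\alpha$. Substitution into $\Gamma=Y^{-1}-Y^{-1}(Y^{-1}+T)^{-1}Y^{-1}$ proves (5).

Let a dot denote $-\alpha\,d/d\alpha$. Differentiating the Riccati equation gives $\dot S=F^\top\dot YF$, and hence

$$\dot Y=Y+\alpha^{-1}F^\top\dot YF.\tag{8}$$

By (5) and (8),

$$\dot\Delta/\Delta=\operatorname{tr}(\widehat G\dot Y)=\operatorname{tr}[\Gamma(\dot Y-\alpha^{-1}F^\top\dot YF)]=\operatorname{tr}(\Gamma Y).$$

Since $\Gamma Y=(\alpha I+TS)^{-1}TS$, this proves (6).

In the same way, (1) and (8) give $\operatorname{tr}(EE^\top\dot Y)=(1-\alpha)\operatorname{tr}(PY)$. Differentiating $f=\theta\operatorname{tr}(EE^\top Y)$, with $\dot\theta=-\theta/(1-\alpha)$, proves (7). □

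Freezing the eigenvalues in (6) produces a polynomial in $1/\alpha$. This polynomial lies below $\Delta$ on both sides of the evaluation point.

**Lemma 2 (Polynomial lower bound).** Under Assumption 1, for all $a,\alpha>0$,

$$\Delta(\alpha)\ge\Delta(a)\prod_{i=1}^n\frac{1+\nu_i(a)/\alpha}{1+\nu_i(a)/a}.\tag{9}$$

*Proof:* The product $TS$ is similar to both $T^{1/2}ST^{1/2}$ and $S^{1/2}TS^{1/2}$. Its ordered eigenvalues are thus monotone in each factor, so every $\nu_i$ is non-increasing. Set

$$\chi(\alpha)=\log\Delta(\alpha)-\sum_i\log(1+\nu_i(a)/\alpha).$$

By (6),

$$-\alpha\chi'(\alpha)=\sum_i\left[\frac{\nu_i(\alpha)}{\alpha+\nu_i(\alpha)}-\frac{\nu_i(a)}{\alpha+\nu_i(a)}\right].$$

Each summand is nonnegative for $\alpha\le a$ and nonpositive for $\alpha\ge a$. Hence $a$ minimises $\chi$, which is (9). □

### B. Certifying a matched design

Suppose now that

$$\operatorname{rank}[B\ E]=1.\tag{10}$$

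Then $G=bb^\top$ and $EE^\top=\kappa G$ for some vector $b$ and some $\kappa>0$. The determinant becomes an affine function of the objective:

$$\Delta(\alpha)=1+\frac{V(\alpha)}{\kappa\alpha},\qquad f(\alpha)=\kappa\theta\,(\Delta(\alpha)-1).\tag{11}$$

Fix $a\in(0,1)$, and let $P$ solve (1) for $(a,K_a)$. Define a matrix $\Pi$ and coefficients $c_0,\dots,c_n$ by

$$\Pi=\frac{(1-a)PS(a)}{\kappa a+V(a)},\qquad \sum_{j=0}^nc_js^j=\Delta(a)\det\bigl(I+(a+as-1)\Pi\bigr).\tag{12}$$

The lower bound associated with this evaluation is

$$\ell_a(\theta)=\kappa\left[(c_0-1)\theta+\sum_{j=1}^nc_j\theta^{1-j}\right],\qquad \underline J(a)=\inf_{\theta>0}\ell_a(\theta).\tag{13}$$

It uses only the value matrix and the ellipsoid at $a$. The dual equation need not be solved.

**Proposition 1 (Single-evaluation certificate).** Let Assumption 1 and (10) hold.

1. The function $\ell_a$ is convex and satisfies $\ell_a\le g$, with equality at $\theta_a=a/(1-a)$. Consequently, $g$ is convex.
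2. We have $\underline J(a)\le J_\star\le f(a)$. The two bounds coincide if and only if $f'(a)=0$.
3. If $n\ge2$, then $J$ has exactly one stationary point $(\alpha_\star,K_{\alpha_\star})$ among admissible pairs. This point attains $J_\star$, and $f(a)-\underline J(a)=O((a-\alpha_\star)^2)$ as $a\to\alpha_\star$.

*Proof:* Under (10), $\widehat G=G/\Delta$. Comparing (1) with (5) at $a$ gives $P=\kappa\Delta(a)\Gamma/(1-a)$. Thus $\Pi=\Gamma Y$, with eigenvalues $\nu_i(a)/(a+\nu_i(a))$, and

$$\sum_{j=0}^nc_js^j=\Delta(a)\prod_{i=1}^n\frac{1+(1+s)\nu_i(a)}{1+\nu_i(a)/a}.$$

All $c_j$ are positive, so $\ell_a$ is convex. At $s=1/\theta$ we have $1+s=1/\alpha$, and the product is the right-hand side of (9). Equation (11) now gives $\ell_a\le g$, with equality at $\theta_a$. Hence $g=\max_a\ell_a$ is convex.

The bounds in part 2 follow by minimisation. Since $\ell_a$ touches $g$ from below, $\ell_a'(\theta_a)=g'(\theta_a)$. The convex function $\ell_a$ is therefore minimised at $\theta_a$ exactly when $f'(a)=0$.

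Let $n\ge2$. Then $g''(\theta_a)\ge\ell_a''(\theta_a)>0$ for every $a$. The term $c_2/\theta$ forces $g\to\infty$ at zero, and $g\to\infty$ at infinity by (3). Thus $f$ has exactly one stationary point $\alpha_\star$, its global minimiser. For $a$ near $\alpha_\star$, the functions $\ell_a$ are uniformly strongly convex on a fixed neighbourhood of $\theta_{\alpha_\star}$. Their slopes at $\theta_a$ are $O(|a-\alpha_\star|)$, which gives the quadratic gap.

It remains to examine stationary points of $J$. Let $S^K$ solve $S^K=Q+K^\top RK+\alpha^{-1}F_K^\top S^KF_K$. The standard LQR gradient formula [13] reads

$$\nabla_KJ=2\alpha^{-1}\bigl[(\alpha R+B^\top S^KB)K+B^\top S^KA\bigr]P.$$

The matrices $B$ and $E$ have the same range, so $(F_K,E)$ is controllable and $P\succ0$. At a stationary point the bracket therefore vanishes. Then $S^K$ is the stabilising solution of (2), and $K=K_\alpha$. Finally, $\partial_\alpha J=f'(\alpha)$ at such a pair, so $\alpha=\alpha_\star$. □

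Exact Riccati solutions are not essential for a valid lower bound. Each factor in (9) increases with $\nu_i(a)$ when $\alpha<a$ and decreases with it when $\alpha>a$. Two-sided bounds on $S(a)$ and $T(a)$, such as those from value iteration and policy evaluation, can therefore be substituted.

## IV. Convexity over the Full Parameter Domain

Proposition 1 holds for every choice of weights. This allows us to pass from one objective to the whole achievable set.

### A. From weighted traces to enclosures

Write $\Phi(\Sigma)=[A\ B]\Sigma[A\ B]^\top$, and partition $\Sigma$ by state and input coordinates. Every $\Sigma(\alpha,K)$ belongs to the closed convex set

$$\mathcal S_\alpha=\{\Sigma\succeq0:\Sigma_{xx}=\alpha^{-1}\Phi(\Sigma)+(1-\alpha)^{-1}EE^\top\}.$$

**Proposition 2 (Convex enclosures).** Let $(A,B)$ be controllable, let $E\neq0$, and let (10) hold. Then

$$\mathcal R=\{(\theta,M):\theta>0,\ M\in\mathcal M_{\theta/(1+\theta)}\}$$

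is convex. In particular, its projection $\mathcal M$ is convex.

*Proof:* We first show that $\mathcal M_\alpha$ is closed and convex. For $\Sigma\in\mathcal S_\alpha$, put $K=\Sigma_{ux}\Sigma_{xx}^\dagger$. A Schur complement gives

$$\Sigma\succeq\begin{bmatrix}I\\K\end{bmatrix}\Sigma_{xx}\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad\text{so}\qquad \Sigma_{xx}\succeq\alpha^{-1}F_K\Sigma_{xx}F_K^\top+\frac{EE^\top}{1-\alpha}.$$

If $v^*F_K=\lambda v^*$ and $v\ne0$, controllability of $(F_K,E)$ implies

$$(1-|\lambda|^2/\alpha)\,v^*\Sigma_{xx}v\ge\|E^\top v\|^2/(1-\alpha)>0.$$

Thus $(\alpha,K)$ is admissible. Lyapunov comparison gives $P\preceq\Sigma_{xx}$, and hence $\Sigma(\alpha,K)\preceq\Sigma$. It follows that

$$\mathcal M_\alpha=\{M:M\succeq\Sigma\text{ for some }\Sigma\in\mathcal S_\alpha\}.$$

This set is convex. It is closed because $0\preceq\Sigma\preceq M$ keeps $\Sigma$ bounded along any convergent sequence of matrices $M$.

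For $\Lambda\succ0$, define $g_\Lambda(\theta)=\min\{\operatorname{tr}(\Lambda M):M\in\mathcal M_{\theta/(1+\theta)}\}$. The substitution $u=\tilde u-\Lambda_{uu}^{-1}\Lambda_{ux}x$ removes the cross term of $\Lambda$. It leaves positive definite state and input weights and preserves $B$, $E$, and controllability. Proposition 1 therefore shows that $g_\Lambda$ is convex.

A symmetric matrix outside $\mathcal M_\alpha$ is strictly separated from it by a functional $\operatorname{tr}(\Lambda\,\cdot)$ that is larger on $\mathcal M_\alpha$. Necessarily $\Lambda\succeq0$, since $\mathcal M_\alpha$ is closed under adding positive semidefinite matrices. Its members have nonnegative trace, so $\Lambda+\epsilon I$ still separates for small $\epsilon>0$. Consequently,

$$\mathcal R=\bigcap_{\Lambda\succ0}\{(\theta,M):\theta>0,\ \operatorname{tr}(\Lambda M)\ge g_\Lambda(\theta)\},$$

which is an intersection of convex sets. □

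Let $\Psi$ be any convex function that is non-decreasing in the matrix order, with the value $+\infty$ allowed. Partial minimisation over $\mathcal R$ shows that $\inf_K\Psi(\Sigma(\alpha,K))$ is convex in $\theta$. This covers the squared largest output semiaxis, which is the peak-gain bound of [2], as well as symmetric amplitude constraints imposed on the ellipsoid. By the supporting hyperplane theorem, every minimal enclosure in $\mathcal M$ also minimises $\operatorname{tr}(\Lambda M)$ for some nonzero $\Lambda\succeq0$.

### B. Why the rank condition is necessary

When (10) fails, a position–velocity block can be placed in the state space so that it destroys convexity.

**Lemma 3 (Nonconvex value).** Fix $B\ne0$, $E\ne0$, and $R\succ0$ with $\operatorname{rank}[B\ E]\ge2$. There exist $A$ and $Q\succ0$ such that $(A,B)$ is controllable and $V$ is not convex.

*Proof:* We choose $L=[l_1\ l_2]^\top$ of rank two with $LGL^\top=G_2=\operatorname{diag}(\gamma,1)$, where $\gamma\ge0$. Write $N=LEE^\top L^\top$.

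*Case 1: $EE^\top$ is not a multiple of $G$.* There is a vector $l_2$ with $l_2^\top Gl_2=1$ and $EE^\top l_2\notin\operatorname{span}(Gl_2)$. Otherwise the range of $EE^\top$ would lie in that of $G$, and every nonzero vector of the latter would be an eigenvector of $G^\dagger EE^\top$, forcing proportionality. Let $-l_1$ be the component of $EE^\top l_2$ orthogonal to $Gl_2$. Then $L$ has the required form, and $N_{12}<0$.

*Case 2: $EE^\top=\kappa G$.* Here $\operatorname{rank}G\ge2$, so we can take $G_2=I$ and $N=\kappa I$.

For $h>0$ and $0<\alpha<1$, put $d=1-\alpha$ and $A_2=\left[\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right]$. The equation $A_2WA_2^\top=\alpha W+G_2$ has the positive definite solution

$$W=\begin{bmatrix}\gamma/d+h^2(1+\alpha)/d^3&-h/d^2\\-h/d^2&1/d\end{bmatrix},\qquad W^{-1}=\frac1{\gamma d^2+h^2\alpha}\begin{bmatrix}d^3&hd^2\\hd^2&\gamma d^3+h^2d(1+\alpha)\end{bmatrix}.$$

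Set $A_0=L^\dagger A_2L$ and $S_0=L^\top W^{-1}L$. The identities

$$LA_0=A_2L,\qquad L(\alpha I+GS_0)^{-1}=W(\alpha W+G_2)^{-1}L$$

show that $S_0$ solves (2) for $(A,Q)=(A_0,0)$. Its closed-loop matrix vanishes on $\ker L$ and satisfies $LF=\alpha WA_2^{-\top}W^{-1}L$. Thus $\rho(F)=\alpha$, and $S_0$ is stabilising.

Let $V_0=\operatorname{tr}(E^\top S_0E)=\operatorname{tr}(NW^{-1})$. In Case 1,

$$V_0=2N_{22}d+(N_{22}+2N_{12}/h)d^2+O(d^3),$$

and the quadratic coefficient is negative for small $h$. In Case 2, take $h=1/2$, so that

$$\frac{V_0}{\kappa d}=2+\frac{d}{4d^2+1-d}.$$

This ratio equals $7/3$ at $d=1/2$ and tends to $9/4$ as $d\uparrow1$. It would be non-decreasing if $V_0$ were convex, because $V_0\to0$ as $d\downarrow0$.

In both cases, $V_0$ strictly violates convexity at three parameter values. The stabilising solutions at these values depend continuously on $(A,Q)$. Since $B\ne0$, the matrices $A$ with $(A,B)$ controllable are dense. Choose one near $A_0$, and take $Q=\epsilon I$ with small $\epsilon>0$. □

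A rescaling of this plant converts nonconvexity of $V$ into competing optima.

**Theorem 1 (Exact convexity criterion).** Fix $B\ne0$, $E\ne0$, and $R\succ0$. The following statements are equivalent.

- **(a)** $\operatorname{rank}[B\ E]=1$.
- **(b)** $\mathcal M$ is convex for every $A$ with $(A,B)$ controllable.
- **(c)** $g$ is convex for every $(A,Q)$ allowed by Assumption 1.
- **(d)** Every local minimiser of $f$ is global, for every $(A,Q)$ allowed by Assumption 1.

*Proof:* Propositions 1 and 2 show that (a) implies (b) and (c), and (c) implies (d). Suppose that (a) fails, and take the plant of Lemma 3. We refute (d) and (b).

*A line with two contacts.* On $(0,\infty)$, the function $V$ is positive, analytic, non-increasing, and nonconstant. It is therefore strictly decreasing. Choose $a_0$ at which $V$ exceeds its greatest convex minorant, and take a supporting line of that minorant at $a_0$. Among affine minorants of $V$, this line has the largest value at $a_0$.

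Its slope cannot be positive, since $V$ is bounded at infinity. Nor can it be zero, since a line of small negative slope through $(2a_0,\inf V)$ is a minorant that exceeds $\inf V$ at $a_0$. Write the line as $\mu(\tau_0-a)$, with $\mu>0$. It meets $V$ at points

$$0\le a_1<a_0<a_2<\tau_0,$$

where $V(0)$ means $V(0+)$. Indeed, without a contact on one side, a small tilt would give a minorant with a larger value at $a_0$.

Replacing $(A,Q)$ by $(A/\sqrt\tau,Q/\tau)$ changes the solution of (2) to $S(\tau\alpha)/\tau$. In the variable $a=\tau\alpha$, the new objective is

$$\phi_\tau(a)=\frac{V(a)}{\tau-a},\qquad0<a<\tau.$$

By construction, $\phi_{\tau_0}\ge\mu$, with equality at $a_1$ and $a_2$ and strict inequality at $a_0$.

*Failure of (d).* Take $\tau\in(a_2,\tau_0)$ so close to $\tau_0$ that $\phi_\tau(a_2)<\phi_\tau(a_0)$. Since $\phi_\tau\to\infty$ at $\tau$, it has a local minimiser in $(a_0,\tau)$. We have $\phi_\tau=\omega\phi_{\tau_0}$, where $\omega(a)=(\tau_0-a)/(\tau-a)$ is strictly increasing. The value at this local minimiser is at least $\mu\omega(a_0)$, whereas $\inf\phi_\tau\le\mu\omega(a_1)$. It is therefore not global.

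*Failure of (b).* Use the plant scaled by $\tau_0$, and let all symbols now refer to it. Its objective attains $J_\star$ at $\alpha_2=a_2/\tau_0$ and tends to $J_\star$ as $\alpha\to\alpha_1=a_1/\tau_0$. Put $\Lambda=\operatorname{diag}(Q,R)\succ0$ and

$$\mathcal F=\{M\in\overline{\mathcal M}:\operatorname{tr}(\Lambda M)=J_\star\}.$$

If $\mathcal M$ were convex, then $\mathcal F$ would be convex.

Because $\Lambda\succ0$, each $M\in\mathcal F$ is a limit of matrices $\Sigma(\alpha^{(j)},K^{(j)})$ whose costs tend to $J_\star$. Pass to a subsequence with $\alpha^{(j)}\to\alpha$. By (3), $\alpha<1$. If $\alpha=0$, equation (1) gives $\Phi(M)=0$. If $\alpha>0$, then $M\in\mathcal S_\alpha$ and $f(\alpha)=J_\star$. In that case, completing the square in (2) gives

$$0=\operatorname{tr}(\Lambda M)-f(\alpha)=\operatorname{tr}\bigl[(R+\alpha^{-1}B^\top SB)\,[-K_\alpha\ \ I]\,M\,[-K_\alpha\ \ I]^\top\bigr].$$

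Hence $[-K_\alpha\ \ I]M=0$, and uniqueness in (1) yields $M=\Sigma(\alpha,K_\alpha)$. The nonconstant analytic function $f$ has at most countably many minimisers. Thus at most countably many points of $\mathcal F$ have $\Phi\ne0$.

Let $\Sigma_2=\Sigma(\alpha_2,K_{\alpha_2})$, with state block $P_2$. Define

$$\sigma=\operatorname{tr}[S(\alpha_2)\Phi(\Sigma_2)],\qquad\psi(\alpha)=\frac{\sigma}{\alpha}+\frac{V(\alpha_2)}{1-\alpha}.$$

Whenever $\Sigma_2\in\mathcal S_\alpha$, we have $\operatorname{tr}(P_2S(\alpha_2))=\psi(\alpha)$. At $\alpha_2$, equation (7) and $f'(\alpha_2)=0$ then give $\sigma/\alpha_2^2=V(\alpha_2)/(1-\alpha_2)^2$. So $\sigma>0$, and $\alpha_2$ is the unique minimiser of $\psi$. It follows that $\Phi(\Sigma_2)\ne0$, and that $\Sigma_2\notin\mathcal S_\alpha$ for $\alpha\ne\alpha_2$.

The matrices $\Sigma(\alpha,K_\alpha)$ remain bounded as $\alpha\to\alpha_1$, so they have a limit point $\Sigma_1\in\mathcal F$. Either $\Phi(\Sigma_1)=0$ or $\Sigma_1\in\mathcal S_{\alpha_1}$, and in both cases $\Sigma_1\ne\Sigma_2$. The open segment between them consists of uncountably many points with $\Phi\ne0$. It cannot lie in $\mathcal F$, so $\mathcal M$ is not convex. □

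The theorem classifies channels that guarantee convexity for all dynamics. An individual plant violating (10) may still have a unique local minimum. In discrete time, matching alone is not enough: the choice $E=B$, $R=I$ fails the criterion as soon as $B$ has rank two.

### C. The continuous-time criterion

For $\dot x=Ax+Bu+Ew$, equation (1) is replaced by

$$F_KP+PF_K^\top+\alpha P+\alpha^{-1}EE^\top=0,$$

where $\alpha>0$ and $F_K+\alpha I/2$ is Hurwitz. The optimised trace is $f(\alpha)=V(\alpha)/\alpha$ [4, Theorem 6]. Here $V=\operatorname{tr}(E^\top SE)$, and $S$ is the stabilising solution of

$$A^\top S+SA+\alpha S-SGS+Q=0.\tag{14}$$

Under Assumption 1, this solution is positive definite and analytic for all real $\alpha$. A function is *quasiconvex* if its sublevel sets are intervals.

**Theorem 2 (Continuous time).** Fix $B\ne0$, $E\ne0$, and $R\succ0$. The continuous-time objective $f$ is quasiconvex for every $(A,Q)$ allowed by Assumption 1 if and only if $EE^\top=\kappa BR^{-1}B^\top$ for some $\kappa>0$. In that case, $f$ is a convex function of $1/\alpha$.

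*Proof:* Put $F=A+\alpha I/2-GS$. Differentiating (14) gives $F^\top S'+S'F+S=0$, so $S'\succ0$. Likewise, the stabilising solution $T\succ0$ of

$$AT+TA^\top+\alpha T-TQT+G=0$$

is increasing. Multiply this equation by $T^{-1}$ on both sides and add (14). For $X=S+T^{-1}$, the result is $F^\top X+XF+XGX=0$. Hence $FX^{-1}+X^{-1}F^\top+G=0$, and

$$\operatorname{tr}(GS')=\operatorname{tr}(X^{-1}S)=\sum_i\frac{\nu_i}{1+\nu_i},$$

where $\nu_i$ are the eigenvalues of $TS$. These are non-decreasing in $\alpha$, as in Lemma 2 with the order reversed. If $EE^\top=\kappa G$, then $V$ is convex, and so is its perspective $t\mapsto tV(1/t)=f(1/t)$.

Otherwise, take $L$ from Case 1 of Lemma 3. Put $A_2=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $A_0=L^\dagger A_2L-(I-L^\dagger L)$. For $0<\alpha<1$, substitution shows that

$$S_0=\frac1{1+\gamma\alpha^2}\,L^\top\begin{bmatrix}\alpha^3&\alpha^2\\\alpha^2&\gamma\alpha^3+2\alpha\end{bmatrix}L$$

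solves (14) for $(A_0,0)$. It is stabilising, since every eigenvalue of $F$ equals $-\alpha/2$ or $\alpha/2-1$. Its value $2N_{22}\alpha+2N_{12}\alpha^2+O(\alpha^3)$ is not convex.

Perturb as in Lemma 3 to obtain a plant satisfying Assumption 1 with $V''(a)<0$ at some $a$. Since $V(a)>0$ and $V'(a)>0$, the tangent at $a$ vanishes at some $\tau<a$. Replacing $A$ by $A+\tau I/2$ gives the objective $V(\alpha+\tau)/\alpha$. It has a strict local maximum at $a-\tau$, so it is not quasiconvex. □

## V. Numerical Study

### A. A matched position–velocity system

The example of [8] has

$$A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\qquad B=E=\begin{bmatrix}0.02\\0.2\end{bmatrix},\qquad Q=\operatorname{diag}(1,0),\qquad R=0.09.$$

Condition (10) holds with $\kappa=0.09$. Proposition 1 therefore explains why local search found the global optimum, reported as $0.305643$ near $\alpha=0.5574$.

Bisection of $(0,1)$ on the sign of (7) visits $1/2$, $3/4$, $5/8$, and $9/16$. At $a=9/16$, the rounded solutions are $K_a=[-6.2735\ \ {-4.2544}]$ and

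$$S=\begin{bmatrix}15.2991&4.2530\\4.2530&2.3398\end{bmatrix},\qquad P=\begin{bmatrix}0.039474&-0.058776\\-0.058776&0.250929\end{bmatrix}.$$

Before rounding, they give $\Delta(a)=3.641660$, $\operatorname{tr}\Pi=1.639984$, and $\det\Pi=0.643270$. The coefficients in (12) are $(c_0,c_1,c_2)=(1.47718,\,2.20641,\,0.74120)$. The minimum in (13) is explicit:

$$\underline J(a)=\kappa\Bigl(c_1+2\sqrt{(c_0-1)c_2}\Bigr)\approx0.305626,\qquad f(a)\approx0.305678.$$

Four Riccati evaluations, each followed by a Lyapunov solve, thus give a global gap of about $5.2\times10^{-5}$. Only the last evaluation enters the certificate. The general interval search of [8] uses 88 Riccati evaluations for a gap of $9.88\times10^{-4}$. These rounded figures illustrate the bound and are not a verified-arithmetic certificate.

### B. An unmatched diagnostic case

Without matching, a local minimum can be worse than $J_\star$ by an arbitrarily large factor, even with two states, one input, and one disturbance. Take

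$$A=\begin{bmatrix}0&1\\0.9&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad E=\begin{bmatrix}1\\0.1\end{bmatrix},\quad Q=\operatorname{diag}(q,0),\quad R=1,$$

with $q>0$. Equation (2) gives $S=\operatorname{diag}(s,s/\alpha)$, where $s>0$ solves $s=q+0.81s/(\alpha^2+s)$. As $q\downarrow0$, the objective decreases pointwise to

$$f_0(\alpha)=\frac{\max\{0.81-\alpha^2,0\}}{1-\alpha}\left(1+\frac{0.01}{\alpha}\right).$$

Its values at $0.02$, $0.1$, and $0.5$ are approximately $1.239$, $0.978$, and $1.142$. For small $q$, the function $f$ therefore has a local minimiser in $(0.02,0.5)$. On that interval $f\ge f_0\ge0.81$, whereas $J_\star\le f(0.9)\to0$.

## VI. Conclusion

For controllable discrete-time plants under static state feedback, a single direction shared by control and disturbance is exactly the channel condition that guarantees convexity of the achievable ellipsoidal enclosures. It follows from monotonicity of the eigenvalues of the product of two Riccati solutions. Under this condition, local minimisation of the trace criterion is global, and the returned ellipsoid and value matrix supply the certificate. For all other nonzero channels, non-global local minima occur for some plants, so a global method such as [8] remains relevant. In continuous time, the trace criterion also remains quasiconvex for several proportionally matched inputs. The corresponding classification for output feedback is left open.

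## References

[1] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[2] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, pp. 899–927, 1996.

[3] S. A. Nazin, B. T. Polyak, and M. V. Topunov, "Rejection of bounded exogenous disturbances by the method of invariant ellipsoids," *Autom. Remote Control*, vol. 68, no. 3, pp. 467–486, 2007.

[4] A. Peregudin and I. Furtat, "New duality relations in linear systems and optimal control under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 69, no. 8, pp. 5569–5576, 2024. Numbered statements refer to arXiv:2302.09413.

[5] E. Dogadin, A. Peregudin, and D. Shirokih, "Optimal control for discrete-time systems under bounded disturbances," in *Proc. American Control Conf.*, 2024, pp. 1940–1945.

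[6] B. T. Polyak and M. V. Khlebnikov, "Static controller synthesis for peak-to-peak gain minimization as an optimization problem," *Avtomatika i Telemekhanika*, no. 9, pp. 86–115, 2021.

[7] E. Dogadin and A. Peregudin, "Optimal control for minimizing inescapable ellipsoids in linear periodically time-varying systems under bounded disturbances," arXiv:2509.04090, 2025.

[8] N. T. Dinh, E. Dogadin, and A. Peregudin, "Globally certified invariant-ellipsoid control from data," arXiv:2609.39937, 2026.

[9] A. Jadbabaie, D. Shah, and S. R. Sinclair, "Multi-objective LQR with linear scalarization," arXiv:2408.04488, 2024.

[10] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, no. 6, pp. 621–634, 1971.

[11] E. A. Jonckheere and L. M. Silverman, "A new set of invariants for linear systems—Application to reduced order compensator design," *IEEE Trans. Autom. Control*, vol. 28, no. 10, pp. 953–964, 1983.

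[12] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[13] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. Int. Conf. Machine Learning*, 2018, pp. 1467–1476.
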